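# Exact Orders of Convergence for Multi-Choice Iterative Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multi-choice algorithm takes as its next iterate any point of a closed convex superset of the solution set whose squared distance from an anchor is minimal up to a tolerance. We determine how much speed this freedom can provide. Consider deterministic methods that evaluate a non-expansive mapping of an infinite-dimensional Hilbert space at $n$ such points. The supersets need not be nested, and the tolerance is $\delta D^2$, where $0\le\delta\le1$ and $D$ is the distance from the anchor to the fixed point set. The best worst-case residual has exact order $D/(n^{1/2}+n\sqrt\delta)$. If the evaluation points are only required to stay within distance $\sqrt{1+\delta}\,D$ of the anchor, the exact order is $D/(n^{2/3}+n\sqrt\delta)$. Explicit Halpern iterations attain both orders. Applications to forward–backward splitting and to vanishing tolerances are given.

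**Keywords:** multi-choice iterative algorithm; monotone inclusions; hybrid projection method; Halpern iteration; lower complexity bound

**MSC:** 47H05; 47H09; 47J25; 90C60

## 1. Introduction and Preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space, $P_C$ is the metric projection onto a non-empty closed convex set $C$, and $d(x,C)=\|x-P_Cx\|$. We write $F(T)$ for the fixed point set of $T$ and $N(A)$ for the zero set of $A$. The class of non-expansive mappings $T:H\to H$ with $F(T)\ne\emptyset$ is denoted by $\mathcal T$. It contains the forward–backward mappings of solvable monotone inclusions (see Section 3).

Each algorithm below has an anchor, which we place at the origin. Put
$$D_T=d(0,F(T)),\qquad Q(C,\sigma)=\{x\in C:\|x\|^2\le d(0,C)^2+\sigma\}.$$

Hybrid methods, which go back to Haugazeau [1], obtain strong convergence by projecting the anchor onto supersets of $F(T)$; see [2–4]. The projection may be replaced by any point of $Q(C,\sigma)$. The simplest scheme of this kind is
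$$\begin{cases}x_1=0,\quad C_1=H,\\ C_{k+1}=\{p\in C_k:\|Tx_k-p\|\le\|x_k-p\|\},\\ x_{k+1}\in Q(C_{k+1},\sigma_{k+1}).\end{cases}\tag{1}$$
Kimura [5] treated the tolerance as a non-summable error. Wei and Agarwal [6] and Wei, Shang and Agarwal [7] treated it as a freedom of choice. Wei, Shen and Agarwal [8] combined these *multi-choice* sets with forward–backward splitting and superposition perturbations. These papers study convergence under every choice. We ask what can be gained by choosing well.

When $\sigma_k\equiv0$, scheme (1) satisfies $\|x_{k+1}\|^2\ge\|x_k\|^2+\frac14\|x_k-Tx_k\|^2$, so that $\min_{k\le n}\|x_k-Tx_k\|\le2D_T/\sqrt n$. Pang [9] obtained upper and lower bounds on objective values for Haugazeau-type methods with constraints given by convex inequalities.

Without any restriction on the iterates, Halpern's iteration [10] has residual $O(D_T/n)$, by Sabach and Shtern [11] and Lieder [12]. Park and Ryu [13] proved that this is optimal, and Jang and Ryu [14] extended the lower bound to methods that use higher derivatives.

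These results leave a gap between $n^{-1/2}$ and $n^{-1}$, and do not show how the rate depends on the tolerance. To state the problem precisely, we use the following definitions.

**Definition 1.** An *$n$-step method* is a family $\Phi$ of arbitrary maps $\Phi_k:H^{k-1}\to H$, $1\le k\le n+1$. Applied to $T$, it generates $x_k=\Phi_k(Tx_1,\dots,Tx_{k-1})$. We call $x_1,\dots,x_n$ the evaluation points and $x_{n+1}$ the output. The error of $\Phi$ is
$$e(\Phi)=\sup\{\|x_{n+1}-Tx_{n+1}\|/D_T:\ T\in\mathcal T,\ D_T>0\}.$$

**Definition 2.** Let $\delta_1\ge\delta_2\ge\dots\ge0$. With respect to these tolerances, a method is

- *multi-choice* if, for every $T\in\mathcal T$ and $k\le n$, there is a closed convex set $C\supset F(T)$ with $x_k\in Q(C,\delta_kD_T^2)$;
- *confined* if $\|x_k\|^2\le(1+\delta_k)D_T^2$ for every $T\in\mathcal T$ and $k\le n$.

The output is unrestricted. For $\delta_k\equiv\delta$, the infima of $e(\Phi)$ over the two classes are denoted by $R_{\rm mc}(n,\delta)$ and $R_{\rm conf}(n,\delta)$.

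Every multi-choice method is confined, and confinement is the estimate on which the usual strong convergence proofs for hybrid methods rest. Absolute tolerances, as in (1), are treated in Remark 1.

Our main result (Theorem 4) is that, up to absolute constants,
$$R_{\rm mc}(n,\delta)\asymp\frac1{n^{1/2}+n\sqrt\delta},\qquad R_{\rm conf}(n,\delta)\asymp\frac1{n^{2/3}+n\sqrt\delta}\qquad(n\ge1,\ 0\le\delta\le1).\tag{2}$$
Thus the freedom of choice improves the order exactly when $n\delta\to\infty$, and the unrestricted order $1/n$ requires $\delta$ to stay away from zero. Among methods whose evaluation points never go farther from the anchor than the nearest solution, the optimal exponent is $2/3$.

We need the following known facts.

**Lemma 1** (Kirszbraun–Valentine [15]). *A non-expansive mapping from a subset of $H$ into $H$ has a non-expansive extension to $H$.*

**Lemma 2** (affine Farkas lemma [16]). *Suppose that the finite system $\langle r_i,p\rangle\ge\beta_i$ has a solution, and that all its solutions satisfy $\langle z,p\rangle\ge\beta$. Then there are $\nu_i\ge0$ with $z=\sum\nu_ir_i$ and $\beta\le\sum\nu_i\beta_i$.*

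**Lemma 3** (Browder's curve [17]). *If $T:H\to H$ is non-expansive and $s\in[0,1)$, then $p=sTp$ has a unique solution $p_s$, which depends continuously on $s$.*

**Lemma 4** (see [13] for the sharp constant). *Every $n$-step method has $e(\Phi)\ge1/(n+1)$.*

**Proof.** Choose orthonormal vectors $e_1,\dots,e_{n+1}$ successively, with $e_k\perp x_1,\dots,x_k$, and let $Tx=e_1+\sum_{i\le n}\langle x,e_i\rangle e_{i+1}$. This is consistent because $Tx_k$ involves only $e_1,\dots,e_k$. We have $D_T=\sqrt{n+1}$, and the $n+1$ coordinates of $Tx_{n+1}-x_{n+1}$ sum to $1$. The Cauchy–Schwarz inequality gives the claim. □

## 2. Rate of Convergence Theorems

We begin with the algorithms.

**Theorem 1.** *Let $\{\tau_k\}_{k\ge2}$ be positive and non-decreasing, with $\tau_k/(k+2)$ non-increasing and at most $1/16$. For $T\in\mathcal T$, let*
$$x_1=0,\qquad x_k=\frac{\tau_k}{1+\tau_k}\,Tx_{k-1}\quad(k\ge2).\tag{3}$$
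*Then $\|x_k-Tx_k\|\le4D_T/(3\tau_k)$ for each $k\ge2$, and the following hold.*

*(i) If $16\tau_k\le(k+2)\sqrt\delta$, then $x_k\in Q(C,\delta D_T^2)$, where*
$$C=\{p:\langle Tx_{k-1}-x_{k-1},p-x_k\rangle\ge0\}\supset F(T).$$

*(ii) If $16\tau_k\le(k+2)^{2/3}$, then $\|x_k\|\le D_T$.*

*(iii) If $16\tau_j\le(j+2)^{1/2}$ for $2\le j\le k$, then $x_k=P_C0$, where $C=\{p:\langle x_k,p-x_k\rangle\ge0\}\supset F(T)$.*

**Proof.** Write $v_k=x_k-x_{k-1}$ and $m=k+2$. There are four steps.

**Step 1.** $\|v_k\|\le4\|x_k\|/m$.

For $k=2$ this is an equality. Assume it for $k$ and put $\tau=\tau_{k+1}$. By (3),
$$(1+\tau)v_{k+1}=\tau(Tx_k-Tx_{k-1})+(\tau/\tau_k-1)x_k,$$
and $0\le\tau/\tau_k-1\le1/m$. Hence
$$m(1+\tau)\|v_{k+1}\|\le(4\tau+1)\|x_k\|\le(4\tau+1)(\|x_{k+1}\|+\|v_{k+1}\|).$$
The claim for $k+1$ follows if $(4\tau+1)(m+1)\le4[m(1+\tau)-4\tau-1]$, that is, if $20\tau+5\le3m$. This holds because $\tau\le(m+1)/16$ and $m\ge4$.

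From now on write $x=x_k$, $v=v_k$, $\tau=\tau_k$ and $\gamma=4\tau/m\le1/4$. Then $\tau\|v\|\le\gamma\|x\|$.

**Step 2.** The residual bound and (ii) hold.

For $p\in F(T)$, the inequality $\|Tx_{k-1}-p\|\le\|x_{k-1}-p\|$ reads
$$\|x-p+x/\tau\|^2\le\|x-p-v\|^2.\tag{4}$$
Expanding and multiplying by $\tau$ gives
$$(1+\tfrac1\tau)\|x\|^2-\|p\|^2+\|x-p\|^2\le-2\tau\langle x-p,v\rangle+\tau\|v\|^2\le\|x-p\|^2+\tau(\tau+1)\|v\|^2.$$
Taking $p=P_{F(T)}0$, we obtain
$$(1+\tfrac1\tau)(1-\gamma^2)\|x\|^2\le D_T^2.\tag{5}$$
In particular $\|x\|^2\le\frac{16}{15}D_T^2$, and so
$$\|Tx-x\|\le\|v\|+\frac{\|x\|}\tau\le\frac{5\|x\|}{4\tau}\le\frac{4D_T}{3\tau}.$$
Under the hypothesis of (ii), $\gamma^2\tau\le1/256$. Thus $\gamma^2(1+\tau)\le1$, and the coefficient in (5) is at least $1$.

**Step 3.** Assertion (i) holds.

Put $r=Tx_{k-1}-x_{k-1}=x/\tau+v$. By (4), every $p\in F(T)$ satisfies
$$2\langle r,p-x\rangle\ge\|x\|^2/\tau^2-\|v\|^2\ge0.$$
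Hence $F(T)\subset C$, and clearly $x\in C$. For any $p\in C$,
$$\|p\|^2-\|x\|^2=2\langle x,p-x\rangle+\|p-x\|^2\ge-2\tau\langle v,p-x\rangle+\|p-x\|^2\ge-\tau^2\|v\|^2.$$
So $x\in Q(C,\tau^2\|v\|^2)$. Finally, $\tau^2\|v\|^2\le\gamma^2\|x\|^2\le\delta D_T^2$.

**Step 4.** Assertion (iii) holds.

We show by induction that $\langle x_k,p\rangle\ge\|x_k\|^2$ for $p\in F(T)$. This is trivial for $k=1$. Step 1 gives $\|x_{k-1}\|^2\ge(1-8/m)\|x\|^2\ge(1-\tau^{-2})\|x\|^2$. By (4) and the induction hypothesis,
$$\begin{aligned}2(1+\tfrac1\tau)\langle x,p\rangle&\ge(1+\tfrac1\tau)^2\|x\|^2+2\langle x_{k-1},p\rangle-\|x_{k-1}\|^2\\&\ge(1+\tfrac1\tau)^2\|x\|^2+\|x_{k-1}\|^2\ge2(1+\tfrac1\tau)\|x\|^2.\qquad\square\end{aligned}$$

For the lower bounds, we first express Definition 2 in terms of the observed data. Put $\sigma_k=4\delta_k$.

**Lemma 5.** *Apply a method to $T\in\mathcal T$ with $D_T\le2$. For $k\le n$, let*
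$$G_k=\{p:\|Tx_i-p\|\le\|x_i-p\|\text{ for all }i<k\}.$$

*(i) If the method is confined, then $\|x_k\|^2\le d(0,G_k)^2+\sigma_k$.*

*(ii) If it is multi-choice, then there are $\nu_i\ge0$ such that $z=\sum_{i<k}\nu_i(Tx_i-x_i)$ satisfies*
$$\|x_k-z\|^2\le\sigma_k,\qquad\|z\|^2\le\frac12\sum_{i<k}\nu_i(\|Tx_i\|^2-\|x_i\|^2).$$

**Proof.** The mapping that sends $x_i$ to $Tx_i$ for $i<k$ and fixes every point of $G_k$ is well defined and non-expansive. Extend it to $\widetilde T$ by Lemma 1. Then $F(\widetilde T)\supset G_k\supset F(T)$, so $D_{\widetilde T}\le d(0,G_k)\le2$. The method generates the same $x_k$ for $\widetilde T$ as for $T$. This proves (i).

In case (ii), $x_k\in Q(C,\sigma_k)$ for a closed convex set $C\supset G_k$. Let $z=P_C0$. Then $\langle z,p\rangle\ge\|z\|^2$ on $C$, whence $\|x_k-z\|^2\le\|x_k\|^2-\|z\|^2\le\sigma_k$. Now apply Lemma 2 to the inequalities $\langle Tx_i-x_i,p\rangle\ge\frac12(\|Tx_i\|^2-\|x_i\|^2)$, which define $G_k$. □

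Both lower bounds use a mapping built from the following data.

- (a) $J,L$ are positive integers and $0<\kappa\le1/8$.
- (b) $e_0,\dots,e_{JL}$ are orthonormal, with coordinates $t(x)=\langle x,e_0\rangle$ and $w_i(x)=\langle x,e_i\rangle$ for $i\ge1$.
- (c) Block $j$ is the index set $I_j=\{(j-1)L+1,\dots,jL\}$, and $f_j=L^{-1/2}\sum_{i\in I_j}e_i$.
- (d) $g=(g_1,\dots,g_J):H\to[0,\infty)^J$ is non-expansive for the Euclidean norm, and $\|g(x)\|\le1$. Each $g_j$ is a prescribed function of $\|x\|,t,w_1,\dots,w_{jL}$.

Define
$$Tx=(1-\kappa)\Big(t(x)e_0+\sum_{i=1}^{JL-1}|w_i(x)|e_{i+1}\Big)+\kappa\Big(e_0+\sum_{j=1}^Jg_j(x)f_j\Big).\tag{6}$$
This is a convex combination of non-expansive mappings, and
$$t(Tx-x)=\kappa(1-t(x)),\qquad\|Tx\|\le(1-\kappa)\|x\|+\sqrt2\,\kappa.\tag{7}$$
So $T$ preserves the ball of radius $2$ in the span of the $e_i$. By Brouwer's theorem, $T\in\mathcal T$ and $D_T\le2$.

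We choose the vectors by the resisting oracle technique of Nemirovski and Yudin [18]. Given a method and an integer $h\ge0$ with $h+n\le JL$, fix $e_0,\dots,e_h$ in advance. For $k=1,\dots,n$, do the following.

1. Put $x_k=\Phi_k(y_1,\dots,y_{k-1})$.
2. Choose a unit vector $e_{h+k}$ orthogonal to $x_1,\dots,x_k$ and to the earlier $e_i$.
3. Let $y_k$ be the right side of (6) at $x_k$, with the terms $i\ge h+k$ and the terms $jL\ge h+k$ omitted. Only vectors already chosen occur in it.

Finally, choose the remaining $e_i$ orthogonal to $x_1,\dots,x_n$. This determines $T$, and
$$w_i(x_k)=0\ \ (i\ge h+k),\qquad y_k\in\operatorname{span}\{e_0,\dots,e_{h+k}\}.\tag{8}$$
Moreover,
$$y_k=Tx_k\quad\text{whenever } g_j(x_k)=0\text{ for all }j\le J\text{ with }jL\ge h+k.\tag{9}$$

**Lemma 6.** *Let $0<\eta<1$. If $y_k=Tx_k$ and $t(x_k)\le1-\eta$ for all $k\le n$, then $e(\Phi)\ge\kappa\eta/4$.*

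**Proof.** Let $P$ be the projection onto the half-space $\{x:t(x)\le1-3\eta/4\}$. By (7), $PTx_k=Tx_k$ for $k\le n$. So $T$ and $PT$ produce the same output $x$. Brouwer's theorem also gives $D_{PT}\le2$, and neither mapping fixes $0$.

If $t(x)\le1-\eta/2$, then $\|x-Tx\|\ge\kappa\eta/2$. Otherwise $\|x-PTx\|\ge\eta/4\ge\kappa\eta/2$. □

We write $[s]_0^b=\min\{\max\{s,0\},b\}$ and $s_+=\max\{s,0\}$.

**Theorem 2.** *There is an absolute constant $c>0$ such that every confined $n$-step method with tolerances $2^{-22}\ge\delta_1\ge\delta_2\ge\dots\ge0$ satisfies*
$$e(\Phi)\ge\frac c{n^{2/3}+\sum_{k=1}^n\sqrt{\delta_k}}.$$

**Proof.** We divide the region $1/2\le\|x\|\le3/4$ into shells and show that the method gains at most one shell per $L$ evaluations.

**Step 1.** Choice of the mapping.

Put $S=\sum_{k\le n}\sqrt{\delta_k}$ and
$$L=\lceil2^{16}(n^{2/3}+S)\rceil,\quad K=\lceil n/L\rceil,\quad J=K+2,\quad h=L,\quad\kappa=\frac1{18L}.$$
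Let $a_0=1/2$, and for $1\le j\le K$ let
$$b_j=72\sqrt{\sigma_{(j-1)L+1}+2\kappa},\qquad a_j=a_{j-1}+b_j.$$
Since the tolerances are non-increasing,
$$\sum_{j=1}^Kb_j\le144\Big(\sqrt{\delta_1}+\frac SL\Big)+\frac{24}{\sqrt L}\Big(\frac nL+1\Big)<\frac14.$$
Define $g_j(x)=[\|x\|-a_{j-1}]_0^{b_j}$ for $j\le K$, and $g_{K+1}=g_{K+2}=0$. Condition (d) holds because the intervals $(a_{j-1},a_j)$ are disjoint.

**Step 2.** Fix $j\le K$ and put $\sigma=\sigma_{(j-1)L+1}$. There are $s\in(0,1)$ and $p=sTp$ such that
$$\|p\|^2=a_j^2-\sigma,\qquad\sum_{i\in I_{j+2}}w_i(p)^2\ge\sigma+2\kappa.\tag{10}$$

Let $\rho=(a_j^2-\sigma)^{1/2}$. Since $\sigma\le b_j/2$, we have $1/2\le a_j-b_j/2\le\rho\le3/4$. The curve of Lemma 3 starts at $0$ and satisfies
$$t(p_s)=\frac{s\kappa}{1-s(1-\kappa)}\to1\quad\text{as }s\to1.$$
Hence some $p=p_s$ has norm $\rho$, and then $g_j(p)\ge b_j/2$.

Put $q=s(1-\kappa)$. By (7), $(1-q)\rho\le\sqrt2\kappa$. Therefore $s\ge q\ge1-3\kappa$ and $q^{3L}\ge1-9\kappa L=1/2$. With the convention $w_0=0$,
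$$w_i(p)=q|w_{i-1}(p)|+s\kappa L^{-1/2}g_{\lceil i/L\rceil}(p)\ge0.$$
Keeping only the contributions of block $j$, we get, for $i\in I_{j+2}$,
$$w_i(p)\ge L\,q^{3L}\,\frac{\kappa b_j}{2\sqrt L}\ge\frac{b_j}{72\sqrt L}.$$
This proves (10).

**Step 3.** For all $k\le n$, we have $\|x_k\|\le a_{\lceil k/L\rceil}$ and $y_k=Tx_k$.

Suppose this holds for the indices below $k$. Let $j=\lceil k/L\rceil$, and take $\sigma,s,p$ from Step 2. For $i<k$, (7) and convexity give $\|y_i\|^2\le a_j^2+2\kappa$. By (8), $y_i$ has no component in block $j+2$. Let $p'$ be $p$ with that block deleted. Then (10) yields
$$2\langle y_i,p\rangle=2\langle y_i,p'\rangle\le(a_j^2+2\kappa)+(\|p\|^2-\sigma-2\kappa)=2\|p\|^2.$$
Thus $\|y_i-\lambda p\|$ is non-decreasing for $\lambda\ge1$, and
$$\|Tx_i-p\|\le\|Tx_i-p/s\|=\|Tx_i-Tp\|\le\|x_i-p\|.$$
So $p\in G_k$, and Lemma 5(i) gives $\|x_k\|^2\le\|p\|^2+\sigma_k\le a_j^2$. Consequently $g_l(x_k)=0$ for $l>j$. Since $lL\ge h+k$ implies $l>j$, (9) gives $y_k=Tx_k$.

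Lemma 6 with $\eta=1/4$ now shows that $e(\Phi)\ge1/(288L)$. □

For multi-choice methods with small tolerance, a stronger obstruction is available. By Lemma 5(ii), each evaluation point is close to a non-negative combination of earlier residuals. We arrange that such a combination can advance along $e_0$ only if a weighted sum of its other coordinates grows exponentially. The weights available after $k$ evaluations then limit the advance.

**Theorem 3.** *There is an absolute constant $c>0$ such that every multi-choice $n$-step method with constant tolerance $\delta\in[0,1]$ satisfies*
$$e(\Phi)\ge\frac c{n^{1/2}+n\sqrt\delta}.$$

**Proof.** By Lemma 4, we may assume $\delta\le2^{-32}$.

**Step 1.** Choice of the mapping.

With $0^{-1/2}=\infty$, put
$$K=32\lfloor\min\{n^{1/2},2^{-16}\delta^{-1/2}\}\rfloor,\qquad L=\max\{2^7K,\lceil4n/K\rceil\},$$
$$J=K,\quad h=4L,\quad\kappa=\frac1{2L},\quad\eta=2^{-7},\quad b=\frac\eta K,\quad a_j=1-2\eta+jb.$$
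Then $K\ge32$, $a_K=1-\eta$, and $L$ is at most an absolute constant times $n^{1/2}+n\sqrt\delta$. Also,
$$\sqrt{\sigma_k}\le b/8,\qquad\kappa\le b/2,\qquad h+n\le KL/2.\tag{11}$$
For $1\le j\le K$, define
$$W_j(x)=L^{-1/2}\sum_{i=1}^{jL}2^{i/L}|w_i(x)|,\qquad\chi_j(t)=[t-a_{j-1}]_0^b,$$
$$g_j(x)=\tfrac13\big(\chi_j(t(x))-b/2-2^{-j}W_j(x)\big)_+.$$

If $d_l$ is the norm of block $l$ of $x-x'$, then $|W_j(x)-W_j(x')|\le\sum_{l\le j}2^ld_l$. Thus $W_j$ is $2^{j+1}$-Lipschitz. By Young's convolution inequality, the vector $(2^{-j}W_j)_j$ is $2$-Lipschitz. The vector $(\chi_j)_j$ is $1$-Lipschitz. Hence $g$ is non-expansive. Since $\|g\|^2\le Kb^2/36=\eta b/36$, condition (d) holds.

We also use the linear functional $\mu$ and the convex function $E$ given by
$$\mu(x)=L^{-1/2}\sum_{i=1}^{KL}2^{i/L}w_i(x),\qquad E(t)=b\,2^{(t-a_0)/b}.$$
Clearly $\mu\le W_K$. As $s\le2^{s-1}$ on $[0,1]$, we have
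$$2^j\chi_j(t)\le E(t)\quad\text{for all }j,t.\tag{12}$$

**Step 2.** If $w_{KL}(x)=0$ and $t=t(x)\in[-1,a_K]$, then
$$\mu(Tx-x)\ge\frac\kappa{24}(E(t)-2b)_+,\tag{13}$$
$$\tfrac12(\|Tx\|^2-\|x\|^2)\le\kappa(1-t)(t+3b/4).\tag{14}$$

Indeed, $\mu(f_j)\ge2^{j-1}$, and $(1-\kappa)2^{1/L}\ge(1-\kappa)(1+4\kappa/3)\ge1+\kappa/6$. So (6) gives
$$\mu(Tx-x)\ge\frac\kappa6\Big(W_K(x)+3\sum_j2^jg_j(x)\Big)\ge0.$$
If $t<a_1$, then $E(t)<2b$ and (13) follows. Otherwise choose $1\le j\le K$ with $a_j\le t<a_j+b$. Then $\chi_j(t)=b$, and the expression in parentheses is at least $W_j(x)+3\cdot2^jg_j(x)\ge2^{j-1}b\ge E(t)/4$. This proves (13).

Next, convexity of the squared norm gives
$$\|Tx\|^2\le(t+\kappa(1-t))^2+(1-\kappa)\sum_iw_i(x)^2+\kappa\eta b/36.$$
Since $\eta\le1-t\le2$, the left side of (14) is at most $\kappa(1-t)(t+\kappa+b/72)$. Now use (11).

**Step 3.** For all $k\le n$, we have $\|x_k\|\le1$, $t(x_k)\le a_{K-1}$ and $y_k=Tx_k$.

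Suppose this holds for the indices below $k$, and write $t_i=t(x_i)$. By (8), Step 2 applies to each $x_i$ with $i<k$. Take $z$ and $\nu_i$ from Lemma 5(ii), so that $\|x_k-z\|\le b/8$.

If all $\nu_i$ vanish (as when $k=1$), then $\|x_k\|\le b/8<a_0$. Thus $g(x_k)=0$, and the assertions hold. Otherwise $t(z)=\kappa\sum\nu_i(1-t_i)>0$. Define convex weights and their mean by
$$\pi_i=\frac{\kappa\nu_i(1-t_i)}{t(z)},\qquad\bar t=\sum_{i<k}\pi_it_i.$$
Lemma 5(ii) and (14) give $\|z\|^2\le t(z)(\bar t+3b/4)$. Since $0<t(z)\le\|z\|$, it follows that $\|z\|\le\bar t+3b/4$. Hence
$$t_k\le\|x_k\|\le\bar t+b\le a_K<1.\tag{15}$$

If $t_k\le a_0$, then again $g(x_k)=0$ and the assertions hold. Assume $t_k>a_0$, so that $t(z)\ge3/4$. Whenever $E(t_i)>2b$, we have $1-t_i\le2\eta=1/64$. By (13), Jensen's inequality and (15),
$$\begin{aligned}W_K(z)\ge\mu(z)&\ge\frac{t(z)}{24}\sum_{i<k}\pi_i\frac{(E(t_i)-2b)_+}{1-t_i}\ge2\sum_{i<k}\pi_i(E(t_i)-2b)_+\\&\ge2E(\bar t)-4b=E(\bar t+b)-4b\ge E(t_k)-4b.\end{aligned}$$

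Let $j\le K$ satisfy $jL\ge h+k$. Then $j\ge5$, and $W_j(z)=W_K(z)$ by (8). The Lipschitz bound for $W_j$ yields
$$W_j(x_k)\ge E(t_k)-4b-2^{j-2}b\ge E(t_k)-2^{j-1}b.\tag{16}$$
Together with (12), this gives $g_j(x_k)=0$. By (9), $y_k=Tx_k$.

By (11), we may take $j=K/2$ in (16). Using $\|x_k\|\le1$ and $K\ge32$, we obtain
$$E(t_k)\le2^{j+1}+2^{j-1}b\le2^{K/2+2}\le\frac{2^{K-8}}K=E(a_{K-1}).$$
Thus $t_k\le a_{K-1}$, which closes the induction.

Lemma 6 now gives $e(\Phi)\ge\kappa\eta/4=2^{-10}/L$. □

**Theorem 4.** *Both relations in (2) hold, with constants independent of $n\ge1$ and $\delta\in[0,1]$.*

**Proof.** The lower bound for $R_{\rm mc}$ is Theorem 3. The one for $R_{\rm conf}$ follows from Theorem 2 if $\delta\le2^{-22}$, and from Lemma 4 otherwise.

For the upper bounds, use (3) with
$$16\tau_k=\max\{(k+2)^a,(k+2)\sqrt\delta\}.\tag{17}$$
When the second term is the maximum, Theorem 1(i) applies. Otherwise the first term is the maximum at $k$ and at all earlier indices. Hence the method is multi-choice for $a=1/2$, by Theorem 1(iii), and confined for $a=2/3$, by Theorem 1(ii). Its error is at most $4/(3\tau_{n+1})\le22/\max\{n^a,n\sqrt\delta\}$. □

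**Remark 1.** Definition 2 enters the lower bounds only through Lemma 5, whose proof needs only the absolute tolerances $\sigma_k$ and mappings with $D_T\le2$. After rescaling, Theorems 2 and 3 therefore hold for absolute tolerances too. One puts $\delta_k=\sigma_k/D^2$ and replaces $e(\Phi)$ by $D^{-1}\sup_{D_T\le D}\|x_{n+1}-Tx_{n+1}\|$. In particular, they apply to (1) with any deterministic rule of choice based on the observed values.

**Remark 2.** It matters that the chosen points are the evaluation points. In algorithms (13) and (38) of [8], the chosen points are not fed back, and our lower bounds do not apply to such schemes.

To see the difference, run (3) with the constant value $\tau=(n-1)/(2\ln n)-1$ for large $n$. Then $\|x_{n+1}\|\le2D_T$, and contraction gives $\|v_{n+1}\|\le2D_T/n^2$. If $\|x_{n+1}\|\ge\tau\|v_{n+1}\|$, take the set $C$ from Step 3 of Theorem 1 with $k=n+1$. Otherwise take $C=H$. In both cases $C\supset F(T)$ and $\|P_C0-x_{n+1}\|\le\tau\|v_{n+1}\|$. So the exact projection $P_C0$ has residual $O(D_T\ln n/n)$.

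## 3. Applications

### 3.1. Systems of monotone inclusions

As in [7,8], consider the system $0\in A_ix+B_ix$, $i\ge1$. We assume the following.

- (1) $A_i$ is maximal monotone, and $B_i:H\to H$ is $\theta_i$-inversely strongly monotone.
- (2) $Z=\bigcap_iN(A_i+B_i)\ne\emptyset$.
- (3) $0<r_i\le2\theta_i$, $\omega_i>0$ and $\sum_i\omega_i=1$.

Then
$$U=\sum_{i=1}^\infty\omega_i(I+r_iA_i)^{-1}(I-r_iB_i)\tag{18}$$
belongs to $\mathcal T$, and $F(U)=Z$ (see [8,19]).

**Theorem 5.** *Fix the numbers $\theta_i,r_i,\omega_i$. Relations (2) remain true when $\mathcal T$ is replaced, in Definitions 1 and 2, by the class of mappings (18). The constants then depend only on $\lambda=\sum_i\omega_ir_i/(2\theta_i)$. The optimal orders are attained by (3) and (17) with $T=U$, and these iterates converge strongly to $P_Z0$.*

**Proof.** The upper bounds follow from the proof of Theorem 4. The anchor weights $1/(1+\tau_k)$ decrease to zero and have divergent sum, so Wittmann's theorem [20] gives strong convergence to $P_Z0$.

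For the lower bounds, let $T\in\mathcal T$, $A_i=0$ and $B_i=(I-T)/(2\theta_i)$. Then $B_i$ is $\theta_i$-inversely strongly monotone, $Z=F(T)$ and $I-U=\lambda(I-T)$. A method for the class (18) therefore yields a method of the same type for $\mathcal T$, whose error is larger by a factor of at most $1/\lambda$. □

### 3.2. Vanishing tolerances and Halpern exponents

**Theorem 6.** *(i) Let $\delta_k=\delta k^{-\alpha}$, where $0<\delta\le2^{-22}$ and $\alpha\ge0$ are fixed. If $\alpha\le2/3$, the optimal error has order $n^{-(1-\alpha/2)}$ for both multi-choice and confined methods. If $\alpha\ge2/3$, it has order $n^{-2/3}$ for confined methods.*

*(ii) If $\delta_1\le2^{-22}$ and $\delta_k$ decreases to zero, then any sequence of confined $n$-step methods $\Phi^{(n)}$ satisfies $n\,e(\Phi^{(n)})\to\infty$.*

*(iii) Let $\tau_k=(k+2)^a/16$ in (3), where $0<a\le1$. The inequality $\|x_k\|\le D_T$ holds for all $k$ and all $T\in\mathcal T$ if and only if $a\le2/3$. The iterates are projections of the anchor onto closed convex supersets of $F(T)$, for all $k$ and all $T\in\mathcal T$, if and only if $a\le1/2$.*

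**Proof.** The lower bounds in (i) follow from Theorem 2. For the upper bounds, use Theorem 1(i) with $16\tau_k=\sqrt\delta\,(k+2)^{1-\alpha/2}$ when $\alpha\le2/3$, and Theorem 1(ii) with $16\tau_k=(k+2)^{2/3}$ otherwise.

Assertion (ii) follows from Theorem 2, because $\sum_{k\le n}\sqrt{\delta_k}=o(n)$.

In (iii), sufficiency follows from Theorem 1(ii) and (iii). The error of the iteration is $O(n^{-a})$, so necessity follows from Theorem 4 with $\delta=0$. □

## 4. Conclusions

For deterministic methods in an infinite-dimensional Hilbert space, we have found the optimal order of the residual for every constant relative tolerance $\delta\in[0,1]$. Multi-choice methods improve on exact projection once $\delta\gg1/n$. They match the larger class of confined methods once $\delta$ is at least of order $n^{-2/3}$.

Three questions are not settled here. Our optimal algorithms use a single half-space at each step, and we have not shown that the nested sets of (1) allow the same order. For multi-choice methods with $\delta_k=\delta k^{-\alpha}$ and $\alpha>2/3$, we have not determined the optimal order. Randomized methods have not been considered.
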